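# Bregman nonexpansive retracts and Bruck's theorem in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which sets are fixed point sets, and which are retracts, for mappings that do not increase the Bregman distance $D_f$ between any two points. Here $f$ is a Legendre function on a real reflexive Banach space and the mappings act on $\Omega=\operatorname{int}\operatorname{dom}f$. Every nonempty fixed point set is doubly convex: it is closed in $\Omega$ and convex in both the primal and the dual coordinates. We prove that the analogue of Bruck's retraction theorem holds on all finite powers of $\Omega$ if and only if $D_f$ admits a nonexpansive midpoint map. In that case the retracts are exactly the doubly convex sets. For strongly coercive $f$ the criterion is joint convexity of $D_f$, and if $f$ is also finite everywhere, only quadratic functions satisfy it. For a $C^3$ function of one variable the criterion is joint convexity after a change of variable. For powers of a smooth, strictly convex norm we show that doubly convex neighborhoods of the origin are always retracts, and we give an algorithm for the retraction. As applications, we determine all retracts for the Kullback–Leibler, Itakura–Saito, von Neumann and log-determinant distances.

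**MSC:** 47H09; 47H10; 52A41; 54C15

**Keywords:** Bregman distance; Nonexpansive retract; Fixed point set; Joint convexity; Reflexive Banach spaces

## 1 Introduction

Bregman distances are widely used in methods for variational inequalities and fixed point problems, because they let a method be adapted to the space or to the feasible set. The mappings in such methods are assumed to be nonexpansive, in some sense, for the chosen distance $D_f$. The most direct requirement is
$$D_f(Tx,Ty)\le D_f(x,y)\quad\text{for all }x,y,\tag{1.1}$$
and we call such a mapping *Bregman nonexpansive*. For norm nonexpansive mappings the structure of fixed point sets is classical. In a Hilbert space the nonempty fixed point sets, the nonexpansive retracts and the nonempty closed convex sets coincide. Bruck [4] proved that nonempty fixed point sets are still nonexpansive retracts in every reflexive, strictly convex Banach space.

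For Bregman distances the corresponding theory is one-sided. Reich and Sabach [15] showed that fixed point sets are closed and convex under a condition in which the first argument in (1.1) is a fixed point. Kohsaka and Takahashi [8] and Martín-Márquez, Reich and Sabach [10] treated the second argument, and characterized the associated retracts by convexity in the dual space. The retractions in this theory are only required to satisfy (1.1) when a designated one of the two points lies in the set.

Two-point results are known in information geometry for flat sets. Nagaoka [13] showed that the models on a finite sample space which are both exponential and mixture families are those that are Markov equivalent to a simplex; see also Ohara and Ishi [14]. Such models are ranges of idempotent Markov maps, which satisfy (1.1) for the Kullback–Leibler distance. Wolfer and Watanabe [17, Proposition 5.4] proved a related contraction property for families of Markov chains.

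Jolaoso, Shehu and Cho [7] introduced a single projection method for variational inequalities with fixed point constraints, and specialized it to Bregman nonexpansive mappings in their Corollary 3.10. Their Example 5.1 uses the projection onto one convex set as a Bregman nonexpansive mapping for four different functions $f$. Their Example 5.3 works with $f=\frac13\|\cdot\|^3$ on $\ell_3$. This suggests the following question.

*For a given $f$, which sets admit a retraction satisfying (1.1), and is every nonempty fixed point set among them?*

In this paper we show that a single set decides whether Bruck's theorem holds for $f$ and its finite direct sums. This set is the diagonal of $\Omega\times\Omega$, where $\Omega=\operatorname{int}\operatorname{dom}f$. If the diagonal is a retract, then so is every nonempty relatively closed set that is convex in both primal and dual coordinates (Theorem 3.5). We make the criterion explicit for strongly coercive functions (Corollary 3.7) and for sums of a $C^3$ function of one variable (Theorem 3.8). It holds for all four functions of [7, Example 5.1] and fails for the function of [7, Example 5.3]. For the latter, and for all powers $r>1$ of smooth, strictly convex norms on reflexive spaces, we characterize the retracts that contain a ball about the origin (Theorem 3.10).

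Section 2 contains definitions and known facts. The main results are proved in Sect. 3. Section 4 applies them to entropy distances and to bandwidth allocation, Sect. 5 gives examples, and Sect. 6 concludes.

## 2 Preliminaries

Let $E$ be a real reflexive Banach space with dual $E^*$. Let $f:E\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, with Fenchel conjugate $f^*$. Put $\Omega=\operatorname{int}\operatorname{dom}f$ and $\Omega^*=\operatorname{int}\operatorname{dom}f^*$.

**Definition 2.1** ([3]) The function $f$ is *Legendre* if $\Omega\ne\emptyset$, $f$ is Gâteaux differentiable on $\Omega$, $\partial f(x)=\emptyset$ for $x\notin\Omega$, and the same three conditions hold for $f^*$ and $\Omega^*$.

From now on $f$ is Legendre. Then $\nabla f:\Omega\to\Omega^*$ is a bijection with inverse $\nabla f^*$, and both maps are norm-to-weak continuous [3]. The functions $f$ and $f^*$ are continuous on $\Omega$ and $\Omega^*$, respectively. **We write $x^*=\nabla f(x)$ for $x\in\Omega$.** Define
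$$V(x,w)=f(x)-\langle x,w\rangle+f^*(w)\in[0,+\infty],\qquad x\in E,\ w\in E^*.$$
The Bregman distance on $\Omega$ is
$$D(x,y)=D_f(x,y)=f(x)-f(y)-\langle x-y,y^*\rangle=V(x,y^*).$$
We use the following standard facts.

- **(F1)** $V$ is convex and weakly lower semicontinuous in each variable separately. Moreover, $V(x,w)=0$ if and only if $x\in\Omega$ and $w=x^*$.
- **(F2)** For $c\in\Omega$, the sublevel sets of $V(\cdot,c^*)$ and of $V(c,\cdot)$ are bounded. Indeed, if $f^*\le M$ on the ball of radius $\delta$ about $c^*$, then $f(x)-\langle x,c^*\rangle\ge\delta\|x\|-M$. The second assertion is symmetric.
- **(F3)** $D_f(x,y)=D_{f^*}(y^*,x^*)$.

Expanding the definitions gives, for $x,y,p,q\in\Omega$,
$$\begin{aligned}D(x,y)-D(p,q)={}&\langle x-p,p^*-q^*\rangle+\langle q-p,y^*-q^*\rangle\\&-\langle x-p,y^*-q^*\rangle+D(x,p)+D(q,y).\end{aligned}\tag{2.1}$$

**Definition 2.2** A mapping $T:\Omega\to\Omega$ is *Bregman nonexpansive* if it satisfies (1.1) on $\Omega$. Its set of fixed points is denoted by $F(T)$. A nonempty set $C\subset\Omega$ is called

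(a) a *fixed point set* if $C=F(T)$ for some Bregman nonexpansive $T$;

(b) a *retract* if some Bregman nonexpansive $R:\Omega\to C$ is the identity on $C$;

(c) *doubly convex* if $C$ is relatively closed in $\Omega$ and both $C$ and $\nabla f(C)$ are convex.

If $C$ is doubly convex, then $\nabla f(C)$ is relatively closed in $\Omega^*$. Indeed, if $x_n\in C$ and $x_n^*\to x^*$, then $x_n\rightharpoonup x$, so $x\in\overline C\cap\Omega=C$. Thus (c) is symmetric in $f$ and $f^*$.

On $E^k$ we always use the Legendre function $f(x_1)+\dots+f(x_k)$. Its Bregman distance on $\Omega^k$ is $\sum_iD(x_i,y_i)$.

**Definition 2.3** A *nonexpansive mean* for $f$ is a mapping $m:\Omega\times\Omega\to\Omega$ such that $m(x,x)=x$ and
$$2D\big(m(x,y),m(u,v)\big)\le D(x,u)+D(y,v)\qquad\forall x,y,u,v\in\Omega.\tag{2.2}$$

Such a mean exists exactly when the diagonal of $\Omega^2$ is a retract.

The next lemma combines the one-sided observations of [10, 15]. We include the proof.

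**Lemma 2.4** *Every retract is a fixed point set, and every fixed point set is doubly convex.*

*Proof* The first assertion is clear. Let $T$ be Bregman nonexpansive, let $z_1,z_2\in F(T)$, and let $z=\lambda_1z_1+\lambda_2z_2$ be a convex combination. Then
$$D(z,Tz)=\sum_i\lambda_i\big(D(z_i,Tz)-D(z_i,z)\big)\le0,$$
so $z\in F(T)$. If $z_n\in F(T)$ and $z_n\to z\in\Omega$, then $D(z,Tz)=\lim D(z_n,Tz)\le\lim D(z_n,z)=0$. Finally, $\nabla f\circ T\circ\nabla f^*$ is Bregman nonexpansive for $f^*$ by (F3), so its fixed point set $\nabla f(F(T))$ is convex. □

**Lemma 2.5** ([6]) *Let $X$ be a nonempty convex set and $W$ a nonempty weakly compact convex subset of a Banach space. If $\Phi:X\times W\to\mathbb R$ is affine in each variable and weakly continuous in the second, then $\sup_X\min_W\Phi=\min_W\sup_X\Phi$.*

## 3 Main results

We work under the following assumption.

**Assumption 3.1** $E$ is a real reflexive Banach space and $f$ is a Legendre function on $E$.

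We point out three differences from the results recalled above.

(i) In contrast with [8, 10, 15], our retractions satisfy (1.1) for all pairs of points.

(ii) In contrast with [13, 14, 17], the sets need not be flat and $f$ need not be an entropy.

(iii) No uniform convexity or uniform smoothness is assumed.

In this generality $D$ need not be jointly weakly lower semicontinuous. We therefore approximate a retraction twice, once in $E$ and once in $E^*$, with independent indices.

**Lemma 3.2** *Let $C$ be doubly convex. Suppose that for each $a\in\Omega$ there are bounded sequences $\{p_n(a)\}\subset C$ and $\{w_n(a)\}\subset E^*$ such that*
$$\limsup_{n,l\to\infty}V\big(p_n(a),w_l(b)\big)\le D(a,b)\qquad\forall a,b\in\Omega.$$
*Then there is a Bregman nonexpansive $R:\Omega\to C$ with $p_n(a)\rightharpoonup Ra$ and $w_n(a)\rightharpoonup(Ra)^*$ for all $a\in\Omega$.*

*Proof* Let $p$ and $w$ be weak cluster points of $\{p_n(a)\}$ and $\{w_l(b)\}$. Given $\varepsilon>0$, we have $V(p_n(a),w_l(b))\le D(a,b)+\varepsilon$ for all large $n$ and $l$. By (F1) we may pass to the limit first in $n$ and then in $l$. Hence
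$$V(p,w)\le D(a,b).\tag{3.1}$$
For $a=b$ this gives $p\in\Omega$ and $w=p^*$. Since this holds for every pair of cluster points, each of the two sequences has only one. Let $Ra$ be the weak limit of $p_n(a)$. Then $Ra\in\overline C\cap\Omega=C$, and (3.1) says that $D(Ra,Rb)\le D(a,b)$. □

Next we pass from a mean to its infinitesimal form.

**Lemma 3.3** *Suppose that $f$ has a nonexpansive mean. Then there are mappings $g:\Omega^2\to E$ and $h:\Omega^2\to E^*$, both vanishing on the diagonal, such that for all $a,b,p,q\in\Omega$,*
$$\langle g(a,p),p^*-q^*\rangle+\langle q-p,h(b,q)\rangle\le D(a,b)-D(p,q).\tag{3.2}$$

*Proof* Put $m_0(a,p)=a$ and $m_{j+1}(a,p)=m(m_j(a,p),p)$, so that $m_j(p,p)=p$. Write $x_j=m_j(a,p)$ and $y_j=m_j(b,q)$. By (2.2) and induction,
$$D(x_j,y_j)-D(p,q)\le2^{-j}\big(D(a,b)-D(p,q)\big).$$
Using (2.1) and dropping its two nonnegative terms, we obtain
$$\langle x_j-p,p^*-q^*\rangle+\langle q-p,y_j^*-q^*\rangle-\langle x_j-p,y_j^*-q^*\rangle\le2^{-j}\big(D(a,b)-D(p,q)\big).\tag{3.3}$$

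Taking $b=q$ gives $\langle2^j(x_j-p),p^*-q^*\rangle\le V(a,q^*)$ for every $q^*\in\Omega^*$. Let $q^*$ range over a ball about $p^*$ on which $f^*$ is bounded. It follows that $\{2^j(x_j-p)\}$ is bounded.

Similarly, taking $a=p$ gives $\langle q-p,2^j(y_j^*-q^*)\rangle\le V(p,b^*)$ for every $p\in\Omega$. Letting $p$ range over a small ball about $q$ shows that $\{2^j(y_j^*-q^*)\}$ is bounded.

Fix one free ultrafilter on $\mathbb N$. Define $g(a,p)$ and $h(b,q)$ as the weak limits along it of $2^j(x_j-p)$ and $2^j(y_j^*-q^*)$. Both vanish on the diagonal. The third term of (3.3) is $O(4^{-j})$, so multiplying (3.3) by $2^j$ and passing to the limit gives (3.2). □

Two special cases of (3.2) will be needed. For all $a,b,c,p,q\in\Omega$,
$$\langle g(a,p),p^*-c^*\rangle\le D(a,c)-D(p,c),\qquad\langle q-c,h(b,q)\rangle\le D(c,b)-D(c,q).\tag{3.4}$$

In a Hilbert space one may take $g(a,p)=h(a,p)=a-p$. The projection of $a$ onto $C$ then solves the variational inequality $\langle g(a,p),p^*-w\rangle\ge0$ for $w\in\nabla f(C)$. In general we know nothing about the continuity of $g$ and $h$, so we solve these inequalities only on average. This use of convex combinations is in the spirit of Debrunner and Flor [5].

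**Lemma 3.4** *Let $g,h$ be as in Lemma 3.3, let $C$ be doubly convex, and fix $c\in C$. For all $a,b\in\Omega$ and $n\ge1$ there are finitely supported probability measures $\mu_{a,n}$ and $\nu_{b,n}$ on $C$ such that*
$$\int\langle g(a,p),p^*-w\rangle\,d\mu_{a,n}(p)\ge-\frac1n\qquad\forall w\in\nabla f(C),\ \|w-c^*\|\le n,\tag{3.5}$$
$$\int\langle q-z,h(b,q)\rangle\,d\nu_{b,n}(q)\ge-\frac1n\qquad\forall z\in C,\ \|z-c\|\le n.\tag{3.6}$$

*Proof* The set $W=\{w\in\overline{\nabla f(C)}:\|w-c^*\|\le n\}$ is convex and weakly compact. Let $X$ be the set of finitely supported probability measures on $C$, and put
$$\Phi(\mu,w)=\int\langle g(a,p),p^*-w\rangle\,d\mu(p).$$
Fix $w\in W$ and $t\in(0,1)$. Since $\Omega^*$ is open and convex and contains $c^*$, the point $(1-t)w+tc^*$ lies in $\Omega^*\cap\overline{\nabla f(C)}=\nabla f(C)$. Write it as $p_t^*$ with $p_t\in C$. Then $p_t^*-w=\frac t{1-t}(c^*-p_t^*)$, and (3.4) gives
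$$\langle g(a,p_t),p_t^*-w\rangle\ge-\frac t{1-t}D(a,c).$$
Letting $t\to0$, we get $\sup_{\mu\in X}\Phi(\mu,w)\ge0$ for every $w\in W$. Lemma 2.5 now yields (3.5).

For (3.6), repeat the argument with the set $\{z\in\overline C:\|z-c\|\le n\}$, the points $q_t=(1-t)z+tc\in C$, and the second inequality in (3.4). □

We can now prove the main theorem.

**Theorem 3.5** *Under Assumption 3.1, the following statements are equivalent:*

(i) *$f$ has a nonexpansive mean;*

(ii) *for every $k\ge1$, every doubly convex subset of $\Omega^k$ is a retract;*

(iii) *for some $k\ge2$, every fixed point set in $\Omega^k$ is a retract.*

*When they hold, the retracts, the fixed point sets and the doubly convex sets coincide in every $\Omega^k$.*

*Proof* (i)⇒(ii). A nonexpansive mean acts coordinatewise on $\Omega^k$, so it suffices to treat $k=1$. Let $C$ be doubly convex and $c\in C$. With the measures of Lemma 3.4, set
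$$p_n(a)=\int p\,d\mu_{a,n}(p)\in C,\qquad w_n(b)=\int q^*\,d\nu_{b,n}(q)\in\nabla f(C).$$
Integrate (3.4), and use (3.5) with $w=c^*$ and (3.6) with $z=c$. By convexity,
$$V(p_n(a),c^*)\le D(a,c)+1,\qquad V(c,w_n(b))\le D(c,b)+1.$$
Both sequences are therefore bounded, by (F2).

Fix $a,b\in\Omega$. For all large $n$ and $l$, we may take $w=w_l(b)$ in (3.5) for $\mu_{a,n}$, and $z=p_n(a)$ in (3.6) for $\nu_{b,l}$. Integrating (3.2) against $\mu_{a,n}\otimes\nu_{b,l}$, we obtain
$$\begin{aligned}-\frac1n-\frac1l&\le\int\langle g(a,p),p^*-w_l(b)\rangle\,d\mu_{a,n}+\int\langle q-p_n(a),h(b,q)\rangle\,d\nu_{b,l}\\&\le D(a,b)-\iint V(p,q^*)\,d\mu_{a,n}\,d\nu_{b,l}\\&\le D(a,b)-V\big(p_n(a),w_l(b)\big).\end{aligned}$$
The last step uses the separate convexity of $V$. By Lemma 3.2, there is a Bregman nonexpansive $R:\Omega\to C$ with $p_n(a)\rightharpoonup Ra$.

Now let $a\in C$. By (3.4), $\langle g(a,p),p^*-a^*\rangle\le-D(p,a)$. For $n\ge\|a^*-c^*\|$, inequality (3.5) with $w=a^*$ therefore gives $V(p_n(a),a^*)\le1/n$. Hence $V(Ra,a^*)=0$, that is, $Ra=a$.

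(ii)⇒(iii). This follows from Lemma 2.4, as does the last assertion of the theorem.

(iii)⇒(i). Interchanging the first two coordinates preserves the Bregman distance on $\Omega^k$. Hence there is a Bregman nonexpansive retraction $R$ onto $\{x\in\Omega^k:x_1=x_2\}$. Fix $c\in\Omega$ and let $m(x,y)$ be the first coordinate of $R(x,y,c,\dots,c)$. Then $m(x,x)=x$. Inequality (2.2) follows from (1.1) after discarding the last $k-2$ terms on the left. □

We record two consequences.

**Corollary 3.6** *Suppose that $f$ has a nonexpansive mean. Then the common fixed point set of any family of Bregman nonexpansive mappings is a retract whenever it is nonempty. Moreover, every mapping $T:C\to\Omega$ satisfying (1.1) on a doubly convex set $C$ has a Bregman nonexpansive extension to $\Omega$.*

*Proof* A nonempty intersection of doubly convex sets is doubly convex. For the extension, compose $T$ with a retraction onto $C$. □

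**Corollary 3.7**

(a) *Suppose that $\operatorname{dom}f^*=E^*$, as is the case when $f$ is strongly coercive. Then the only possible nonexpansive mean is $(x+y)/2$. The conditions of Theorem 3.5 hold if and only if $D_f$ is jointly convex on $\Omega\times\Omega$.*

(b) *Suppose that $\operatorname{dom}f=E$. Then these conditions hold if and only if $D_{f^*}$ is jointly convex on $\Omega^*\times\Omega^*$.*

(c) *Suppose that $\operatorname{dom}f=E$ and $\operatorname{dom}f^*=E^*$. Then these conditions hold if and only if $f$ is the sum of a continuous affine function and the square of an equivalent Hilbert norm.*

*Proof* (a) Let $z=m(x,y)$. Taking $u=v$ in (2.2) gives
$$2f(z)-f(x)-f(y)\le\langle2z-x-y,u^*\rangle\qquad\forall u^*\in E^*,$$
so $2z=x+y$. For this mean, (2.2) says that $D$ is midpoint convex. Since $D$ is continuous along segments in $\Omega\times\Omega$, this is equivalent to convexity.

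(b) By (F3), $m$ is a nonexpansive mean for $f$ if and only if $(x^*,y^*)\mapsto m(x,y)^*$ is one for $f^*$. Apply (a) to $f^*$.

(c) If a mean exists, the arguments for (a) and (b) give $\nabla f(\frac{x+y}2)=\frac12(\nabla f(x)+\nabla f(y))$. Hence $Q=\nabla f-\nabla f(0)$ is additive. It is norm-to-weak continuous, so it is linear, and it is bounded by the closed graph theorem. Integration gives
$$f(x)=f(0)+\langle x,\nabla f(0)\rangle+\tfrac12\langle x,Qx\rangle.$$
Thus $Q$ is symmetric and positive. It is a bijection of $E$ onto $E^*$, so $Q^{-1}$ is bounded. The Cauchy–Schwarz inequality gives $\|Qx\|^2\le\|Q\|\langle x,Qx\rangle$, and therefore $\langle x,Qx\rangle^{1/2}$ is an equivalent Hilbert norm. The converse follows from (a). □

In particular, Bruck's theorem fails on $E\times E$ for every nonquadratic function satisfying [7, Assumption 3.2].

When neither domain is the whole space, other means can occur. For a $C^3$ function of one variable, we show that a quasi-arithmetic mean works whenever any mean does.

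**Theorem 3.8** *Let $\varphi$ be a Legendre function on $\mathbb R$ of class $C^3$ on $I=\operatorname{int}\operatorname{dom}\varphi$. Let $k\ge2$ and $f(x)=\sum_{i=1}^k\varphi(x_i)$. The following statements are equivalent:*

(i) *every fixed point set in $I^k$ is a retract;*

(ii) *every doubly convex subset of $I^k$ is a retract;*

(iii) *there is a $C^1$ diffeomorphism $u$ of $I$ onto an interval such that $(\xi,\eta)\mapsto D_\varphi(u^{-1}(\xi),u^{-1}(\eta))$ is convex.*

*Proof* By Theorem 3.5 and Lemma 2.4, each of (i) and (ii) is equivalent to the existence of a nonexpansive mean for $\varphi$. If (iii) holds, then $u^{-1}\big(\frac{u(x)+u(y)}2\big)$ is such a mean.

Conversely, let $m$ be a nonexpansive mean. Write $d=D_\varphi\in C^2(I\times I)$, with partial derivatives $d_1,d_2$ and Hessian form $d''$. By (2.2) and the strict convexity of $\varphi$, the mean $m$ is continuous. For small $\tau\ne0$, define $G$ by
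$$m(s+\tau,s-\tau)=s+\tfrac12\tau^2G(s,\tau).$$

*Step 1: $G$ is locally bounded.* Let $K\subset I$ be a compact interval. For $s\in K$ and $t\in I$, the convexity of $d(\cdot,t)$ and (2.2) give
$$\begin{aligned}\tfrac12\tau^2G(s,\tau)\big(\varphi'(s)-\varphi'(t)\big)&\le d\big(m(s+\tau,s-\tau),t\big)-d(s,t)\\&\le\tfrac12\big(\varphi(s+\tau)+\varphi(s-\tau)\big)-\varphi(s)=O(\tau^2).\end{aligned}$$
Choosing one $t$ on each side of $K$ shows that $G$ is bounded for $s\in K$ and small $\tau$.

*Step 2: a second-order inequality.* Fix nonzero reals $\alpha,\beta$. Apply (2.2) to the pairs $(s+\alpha\tau,s-\alpha\tau)$ and $(t+\beta\tau,t-\beta\tau)$. By Taylor's formula and Step 1,
$$\alpha^2G(s,\alpha\tau)d_1(s,t)+\beta^2G(t,\beta\tau)d_2(s,t)\le d''(s,t)[(\alpha,\beta)]+o(1)\tag{3.7}$$
as $\tau\to0$, uniformly for $s,t\in K$.

To remove the dependence of $G$ on $\alpha$ and $\beta$, put
$$\Gamma_n(s)=\frac1{2n}\int_n^{2n}\big(G(s,e^{-r})+G(s,-e^{-r})\big)\,dr.$$
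For large $n$ these functions are defined, continuous and uniformly bounded on $K$. Replacing $\pm e^{-r}$ by $\pm\alpha e^{-r}$ shifts the interval of integration by $\log|\alpha|$, so it changes $\Gamma_n$ by $O(1/n)$, uniformly on $K$. Averaging (3.7) over $\tau=\pm e^{-r}$, $r\in[n,2n]$, therefore gives the same inequality with $\Gamma_n(s)$ and $\Gamma_n(t)$ in place of the two values of $G$.

By a diagonal argument, a subsequence of $\{\Gamma_n\}$ converges weak* in every $L^\infty(K)$ to some $\Gamma\in L^\infty_{\rm loc}(I)$. Integrate against nonnegative test functions and pass to the limit. For almost every $(s,t)$ we get
$$d''(s,t)[(\alpha,\beta)]-\alpha^2\Gamma(s)d_1(s,t)-\beta^2\Gamma(t)d_2(s,t)\ge0,\tag{3.8}$$
first for all nonzero rational $\alpha,\beta$, and then for all real $\alpha,\beta$.

*Step 3: the change of variable.* Fix $s_0\in I$ and choose $u$ with $u'(s)=\exp\int_{s_0}^s\Gamma$. Then $u$ and $u^{-1}$ have locally Lipschitz derivatives, and $u''=\Gamma u'$ almost everywhere. The function $F$ defined by $F(u(s),u(t))=d(s,t)$ has a locally Lipschitz gradient. By the chain rule, the left side of (3.8) equals
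$$F''\big(u(s),u(t)\big)\big[(\alpha u'(s),\beta u'(t))\big]$$
almost everywhere. So the Hessian of $F$ is positive semidefinite almost everywhere, and $F$ is convex by mollification. □

By Corollary 3.7(c), a power of a norm has a nonexpansive mean only in the quadratic Hilbert case. We now show that such functions nevertheless have many retracts.

**Assumption 3.9**

(a) $E$ is reflexive, smooth and strictly convex, and $f(x)=\frac1r\|x\|^r$ with $1<r<\infty$;

(b) the set $C\subset E$ contains the closed ball of radius $\rho>0$ about the origin.

Here $f$ is Legendre, $\Omega=E$, $\|x^*\|=\|x\|^{r-1}$, and $(\lambda x)^*=\lambda^{r-1}x^*$ for $\lambda>0$. In particular, $\lambda C$ is doubly convex whenever $C$ is.

Let $K$ be doubly convex. Minimizing $V(\cdot,y^*)$ over $K$, and $V(x,\cdot)$ over $\nabla f(K)$, defines unique points
$$\overleftarrow P_Ky=\operatorname*{argmin}_{z\in K}D(z,y),\qquad\overrightarrow P_Kx=\operatorname*{argmin}_{z\in K}D(x,z).$$
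For $y'=\overleftarrow P_Ky$ and $x'=\overrightarrow P_Kx$, the optimality conditions are
$$\langle z-y',y^*-y'^*\rangle\le0,\qquad\langle x-x',z^*-x'^*\rangle\le0\qquad\forall z\in K.\tag{3.9}$$

The following scheme is a Bregman version of Moreau's catching-up algorithm [12]. Bounding its variation by means of an interior ball is also an idea from the theory of sweeping processes; see [11].

---

**Algorithm 1:** Projections onto shrinking dilates of a doubly convex set $C$

**Step 0:** Given $a\in E$ and $n\ge1$, put $\theta_n=1+1/n$. Choose $N$ with $a\in\theta_n^NC$, and set $x_N=y_N=a$.

**Step 1:** For $j=N-1,\dots,0$, compute
$$x_j=\overrightarrow P_{\theta_n^jC}\,x_{j+1},\qquad y_j=\overleftarrow P_{\theta_n^jC}\,y_{j+1}.$$

**Step 2:** Return $p_n(a)=x_0$ and $q_n(a)=y_0$.

---

The output does not depend on $N$, since increasing $N$ only adds trivial steps.

**Theorem 3.10** *Under Assumption 3.9, $C$ is a retract if and only if it is a fixed point set, and if and only if it is doubly convex. In that case there is a Bregman nonexpansive retraction $R$ onto $C$ such that, for every $a\in E$, the output of Algorithm 1 satisfies*
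$$D\big(p_n(a),Ra\big)+D\big(Ra,q_n(a)\big)=O(1/n).$$

*Proof* By Lemma 2.4 it suffices to construct $R$ when $C$ is doubly convex. Let $K=\lambda C$ with $\lambda\ge1$, and put
$$y'=\overleftarrow P_Ky,\quad\Delta=y^*-y'^*,\qquad x'=\overrightarrow P_Kx,\quad\delta=x-x'.$$
The three-point identity gives, for every $z\in E$,
$$D(z,y')-D(z,y)\le\langle z-y',\Delta\rangle,\qquad D(x',z)-D(x,z)\le\langle\delta,z^*-x'^*\rangle.\tag{3.10}$$

The sets $K$ and $\nabla f(K)$ contain the balls about the origin of radii $\rho$ and $\rho^{r-1}$. By (3.9), $\langle y',\Delta\rangle\ge\rho\|\Delta\|$ and $\langle\delta,x'^*\rangle\ge\rho^{r-1}\|\delta\|$. Taking $z=0$ in (3.10), we get
$$\rho\|\Delta\|\le\big(1-\tfrac1r\big)\big(\|y\|^r-\|y'\|^r\big),\qquad\rho^{r-1}\|\delta\|\le\tfrac1r\big(\|x\|^r-\|x'\|^r\big).\tag{3.11}$$
If $\theta\ge1$ and $z\in\theta K$, we can apply (3.9) to $z/\theta$. Then (3.10) gives
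$$\begin{aligned}D(z,y')-D(z,y)&\le(1-\theta^{-1})\|z\|\,\|\Delta\|,\\D(x',z)-D(x,z)&\le(1-\theta^{1-r})\|z\|^{r-1}\|\delta\|.\end{aligned}\tag{3.12}$$

Fix $a,b\in E$ and $n,l\ge1$. Put $M=\max\{\|a\|,\|b\|\}$ and $\theta=\max\{\theta_n,\theta_l\}$. Consider the $x$-chain starting at $a$ with ratio $\theta_n$, and the $y$-chain starting at $b$ with ratio $\theta_l$. By (3.11), all their points have norm at most $M$, and
$$\sum\|\Delta\|\le\frac{M^r}{\rho},\qquad\sum\|\delta\|\le\frac{M^r}{\rho^{r-1}}.$$

Extend both chains by trivial steps for all larger $j$. Perform the steps of the two chains together, in decreasing order of the dilation factors, breaking ties arbitrarily. When one chain is projected onto $\lambda C$, the other has already been projected onto some $\lambda'C$ with $\lambda'\le\theta\lambda$. Its current point therefore lies in $\theta\lambda C$ and can serve as $z$ in (3.12). Summing over all steps gives
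$$D\big(p_n(a),q_l(b)\big)\le D(a,b)+\frac1{\min\{n,l\}}\left(\frac{M^{r+1}}\rho+\frac{(r-1)M^{2r-1}}{\rho^{r-1}}\right).\tag{3.13}$$

Lemma 3.2, with $w_l(b)=q_l(b)^*$, yields a Bregman nonexpansive $R:E\to C$. For $a\in C$ all steps are trivial, so $Ra=a$. Finally, put $b=a$ in (3.13) and let one index tend to infinity while the other is fixed. By (F1), this gives the stated rate. □

## 4 Applications

**1. Entropy distances**

The four functions below are Legendre; see [1]. In the first two cases $\Omega$ is the open positive orthant of $\mathbb R^n$, and operations are coordinatewise. In the last two cases $\Omega$ is the cone of positive definite matrices in the space of real symmetric, or complex Hermitian, $n\times n$ matrices.

| Distance | $f$ | Dual mean |
|---|---|---|
| Kullback–Leibler | $\sum_ix_i\log x_i$ | $\sqrt{xy}$ |
| Itakura–Saito | $-\sum_i\log x_i$ | $2(x^{-1}+y^{-1})^{-1}$ |
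| von Neumann | $\operatorname{tr}(X\log X)$ | $\exp\big(\tfrac12(\log X+\log Y)\big)$ |
| Log-determinant | $-\log\det X$ | $2(X^{-1}+Y^{-1})^{-1}$ |

**Corollary 4.1** *For each of these distances and each nonempty $C\subset\Omega$, the following are equivalent:*

(i) *$C$ is a retract;*

(ii) *$C$ is a fixed point set;*

(iii) *$C$ is relatively closed and is stable under the arithmetic mean and the dual mean in the table.*

*Proof* Condition (iii) is double convexity. By Theorem 3.5, it suffices to exhibit a nonexpansive mean.

The Kullback–Leibler and von Neumann distances are jointly convex [9], so the arithmetic mean works. The Itakura–Saito distance equals $\sum_i\psi(\log x_i-\log y_i)$, where $\psi(t)=e^t-t-1$ is convex. Hence the geometric mean works.

In the last case, $D(X,Y)=\operatorname{tr}(Y^{-1}X)-\log\det(Y^{-1}X)+\text{const}$. We use a standard geodesic convexity computation; compare [16]. Put
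$$X_t=X_0^{1/2}\big(X_0^{-1/2}X_1X_0^{-1/2}\big)^tX_0^{1/2},$$
and define $Y_t$ in the same way. We can write $X_t=Pe^{tS}P^{\mathsf H}$ and $Y_t^{-1}=Qe^{tU}Q^{\mathsf H}$, with $S$ and $U$ real diagonal. Then $\log\det(Y_t^{-1}X_t)$ is affine in $t$, while
$$\operatorname{tr}(Y_t^{-1}X_t)=\sum_{i,j}|(Q^{\mathsf H}P)_{ij}|^2e^{t(U_{ii}+S_{jj})}$$
is convex. Therefore $m(X_0,X_1)=X_{1/2}$ satisfies (2.2). □

For the two relative entropies, Corollary 4.1 describes the ranges of all idempotent self-maps of $\Omega$, linear or not, that satisfy the data processing inequality.

**2. Utility-based bandwidth allocation**

The allocation problem in [7, Sect. 4] maximizes $\mathcal U(x)=\sum_i\omega_i\log x_i$, where $\omega_i>0$, subject to capacity constraints. The positive feasible rates form the set
$$C=\Big\{x>0:\sum_iI_{i,l}\,x_i\le c_l\text{ for every link }l\Big\},\qquad I_{i,l}\in\{0,1\},\ c_l>0.$$
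The natural Legendre function here is $f=-\mathcal U$. Since the harmonic mean does not exceed the arithmetic mean, $C$ is doubly convex. For this $f$ a retraction can be written down explicitly.

**Proposition 4.2** *Let $f=-\mathcal U$ and let $C$ be any doubly convex set. For $a\in\Omega$, let $Ra$ minimize $\sum_i\omega_i(\log x_i-\log a_i)^2$ over $x\in C$. Then $R$ is a Bregman nonexpansive retraction onto $C$.*

*Proof* A minimizer exists because $\log C$ is closed, and $Ra=a$ on $C$. Put $p=Ra$, $q=Rb$, $\alpha=\log(a/p)$ and $\beta=\log(b/q)$. The curves $((1-t)/p+t/q)^{-1}$ and $q+t(p-q)$, $0\le t\le1$, lie in $C$ and start at $p$ and $q$, respectively. Differentiating the two objectives along them at $t=0$ gives
$$\sum_i\omega_i\alpha_i\Big(\frac{p_i}{q_i}-1\Big)\ge0,\qquad\sum_i\omega_i\beta_i\Big(\frac{p_i}{q_i}-1\Big)\le0.$$
By the convexity of $\psi(t)=e^t-t-1$,
$$\begin{aligned}D(a,b)&=\sum_i\omega_i\psi\Big(\log\frac{p_i}{q_i}+\alpha_i-\beta_i\Big)\\&\ge D(p,q)+\sum_i\omega_i\Big(\frac{p_i}{q_i}-1\Big)(\alpha_i-\beta_i)\ge D(p,q).\end{aligned}$$
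This proves the proposition. □

## 5 Examples

**Example 5.1** Let $C=\{x\in\mathbb R^n:\|x\|_2\le1,\ x_i\ge a\text{ for all }i\}$ with $0<a<1/\sqrt n$, as in [7, Example 5.1]. The geometric and harmonic means of two points of $C$ lie, coordinatewise, between $a$ and the arithmetic mean. So $C$ is a retract for the Kullback–Leibler and Itakura–Saito distances, as well as for the Euclidean and Mahalanobis ones.

For the first two distances the Euclidean projection $P_C$ need not be such a retraction. Take $n=2$, $a\le3/5$, $y=(3/5,4/5)$ and $z=(1,1)/\sqrt2$. Then $P_Cz=z$ and $P_C(ty)=y$ for $t\ge1$. The derivative of $D(z,ty)$ at $t=1$ equals
$$\frac75-\sqrt2<0\quad\text{(Kullback–Leibler)},\qquad2-\frac{35}{12\sqrt2}<0\quad\text{(Itakura–Saito)}.$$
Hence $D(z,P_C(ty))>D(z,ty)$ for $t$ slightly larger than $1$.

The usual Bregman projection can fail as well. For the Kullback–Leibler distance, the projection onto the diagonal of $(0,\infty)^2$ is given by the geometric mean, which Corollary 3.7(a) excludes.

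**Example 5.2** Let $E=\ell_3$ and $f=\frac13\|\cdot\|^3$, as in [7, Example 5.3], so that $x^*=(|x_i|x_i)_i$. Interchanging the first two coordinates preserves $D$, and the fixed point set of this map is $L=\{x:x_1=x_2\}$. Suppose that $R$ is a Bregman nonexpansive retraction onto $L$, and put $p=Re_1$.

The inequalities $D(p,z)\le D(e_1,z)$ for $z\in L$ force $p-e_1$ to annihilate the subspace $\nabla f(L)=\{w:w_1=w_2\}$. Thus $p=(\frac12,\frac12,0,\dots)$. The inequalities $D(z,p)\le D(z,e_1)$ force $\nabla f(p)-\nabla f(e_1)$ to annihilate $L$. Testing on $e_1+e_2$ gives $\frac12=1$, a contradiction.

So Bruck's theorem fails in $\ell_3$ itself, and Assumption 3.9(b) cannot be omitted from Theorem 3.10.

**Example 5.3** Let $\varphi(t)=t^\gamma/(\gamma(\gamma-1))$ for $t>0$, where $\gamma<1$ and $\gamma\ne0$. With $\xi=s^\gamma$ and $\eta=t^\gamma$,
$$D_\varphi(s,t)=\frac{\xi-\eta}{\gamma(\gamma-1)}+\frac{\eta(\xi/\eta)^{1/\gamma}-\eta}{1-\gamma}.$$
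This is convex in $(\xi,\eta)$, because $\eta(\xi/\eta)^{1/\gamma}$ is the perspective of a convex function. The conditions of Theorem 3.8 therefore hold.

In contrast, let $\varphi(t)=-\sqrt{1-t^2}$ on $[-1,1]$, so that $\operatorname{dom}\varphi^*=\mathbb R$. Bauschke and Borwein [2] showed that, for $\varphi\in C^3$ with $\varphi''>0$, the distance $D_\varphi$ is jointly convex exactly when $1/\varphi''$ is concave. Here $1/\varphi''=(1-t^2)^{3/2}$ is not concave. By Corollary 3.7(a), Bruck's theorem fails on $(-1,1)^k$ for every $k\ge2$.

## 6 Conclusion

For a Legendre function on a reflexive Banach space, Bruck's theorem holds on all finite powers of $\Omega$ exactly when there is a nonexpansive mean. The retracts are then the doubly convex sets. The criterion reduces to joint convexity for strongly coercive functions, and to joint convexity after a change of variable for $C^3$ functions of one variable. When no mean exists, we have characterized the retracts only for neighborhoods of the origin and powers of smooth, strictly convex norms. A description of all retracts in that situation remains open.
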